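\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\Darrow}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\bup}{\bar{b}_{\mathrm{up},K,k}}

\begin{document}

\title{A Short Proof of Asymptotic Normality\\ for the SAMSEE Bias Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing a threshold for the Hill estimator requires information about its bias. The SAMSEE procedure of Schneider, Krajina and Krivobokova obtains this information from the difference of two averages of the Hill plot, and their main theorem gives the normal limit of this difference.\\
We give a short proof of the theorem under the original assumptions. Because the second order parameter is negative, the logarithms of all relevant order statistics can be expanded with one common error bound, and such a bound survives averaging. What remains is a single weighted sum of independent exponential variables. The proof uses no Potter-type inequality, no process approximation and no earlier result on the Hill estimator.
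\end{abstract}

\paragraph{AMS 2010 Subject Classification:} Primary 62G32; secondary 62G30, 60F05

\paragraph{Keywords:} Hill estimator, bias estimation, threshold selection, R\'enyi representation, regular variation

\section{Introduction}

Estimates of large financial losses or of natural hazards are often based on the few largest observations from a heavy-tailed distribution. Using more observations lowers the variance but increases the bias. Many rules for selecting their number therefore rest on an estimate of this bias.

To fix the setting, let $X_{(1,n)}\leq\dots\leq X_{(n,n)}$ be the ordered values of an i.i.d.\ sample from a distribution function $F$ in the Fr\'echet domain of attraction with extreme value index $\gamma>0$. The estimator of \citet{Hill} with sample fraction $i$ is
\begin{equation}\label{E:Hill}
\hat\gamma_i:=\frac1i\sum_{j=1}^i\log X_{(n-j+1,n)}-\log X_{(n-i,n)}.
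\end{equation}
Its bias is described through the tail quantile function $U(t):=F^{\leftarrow}(1-1/t)$ and the second order condition
\begin{equation}\label{E:SOC}
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho}\qquad\text{for all }x>0.
\end{equation}
Throughout, $\rho<0$, $A(t)\to0$, and $|A|$ varies regularly with index $\rho$. As usual, $A$ eventually has constant sign. (This is no additional restriction, see the footnote in Appendix~\ref{S:proofs}.)

Averages of Hill estimators have been approached in several ways. One line of work treats $i\mapsto\hat\gamma_i$ as a stochastic process. \citet{RS} smooth the Hill plot by averaging and analyse the result with a functional limit theorem. Expansions of $\hat\gamma_i$ that hold uniformly in $i$ are given by \citet{KR} and \citet{DHR}. A second line writes the statistic as a kernel-weighted sum of log-spacings, see \citet{CDM}, \citet{BDGS} and \citet{GBW}. Averages of trimmed Hill estimators are studied in a similar spirit by \citet{BAB}. Finally, \citet{BDV} couple the exceedances to an exact Pareto sample and transfer limit theorems along Lipschitz functionals.

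Our subject is the bias estimator behind the smooth estimator of the asymptotic mean square error (SAMSEE) of \citet{SKK}. Its limit distribution is their Theorem~3, which they derive from three lemmas and two further limit theorems. We contribute a simpler proof of this result. It consists of two elementary lemmas and one application of the univariate central limit theorem.

Section~\ref{S:main} states the theorem and explains the idea, and Section~\ref{S:compare} relates the argument to earlier ones. The lemmas and the proof are in Appendix~\ref{S:proofs}.

\section{SAMSEE -- The limit of the bias estimator}\label{S:main}

For sample fractions $k<K$, the bias estimator compares the mean of the Hill plot over $\{k,\dots,K\}$ with its mean over $\{1,\dots,K\}$,
\begin{equation}\label{E:b}
\bup:=\frac1{K-k+1}\sum_{i=k}^K\hat\gamma_i-\frac1K\sum_{i=1}^K\hat\gamma_i.
\end{equation}
It is defined whenever $X_{(n-K,n)}>0$, an event whose probability tends to one if $K/n\to0$.

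\begin{thm}[Theorem 3 in \citealp{SKK}]\label{T:main}
Assume \eqref{E:SOC}. As $n\to\infty$, let $k\to\infty$, $k/n\to0$, $\sqrt k\,A(n/k)\to\lambda\in\mathbb R$ and $k/K\to c\in(0,1)$. Then
\[
\sqrt k\;\bup\Darrow\mathcal N\left(\frac{-\rho\lambda}{(1-\rho)^2}\,\delta_\rho(c),\ \gamma^2\nu(c)\right),
\]
where
\[
\delta_\rho(c)=\frac{c^\rho-1}{-\rho\,(c^{-1}-1)},\qquad
\nu(c)=\frac{2c^2}{(1-c)^2}\,(1-c+c\log c)\in[0,1].
\]
\end{thm}
\begin{proof}
See the last part of Appendix~\ref{S:proofs}.
\end{proof}

The argument starts from the observation that, for $\rho<0$, the function $\log U(t)-\gamma\log t$ has a finite limit, from which it differs by about $A(t)/\rho$. The higher an order statistic is, the closer it therefore lies to its counterpart in an exact Pareto sample. Hence the sample maximum and its neighbours need no separate treatment: the top $K+1$ log order statistics can all be expanded with the same error $o(|A(n/k)|)$.

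Changing each log order statistic by at most $\epsilon$ changes \eqref{E:Hill} by at most $2\epsilon$ and \eqref{E:b} by at most $4\epsilon$. The error is thus negligible, and we are left with a Riemann sum for the mean and a weighted sum of independent exponential variables. The variance of the latter leads to
\begin{equation}\label{E:phi}
\nu(c)=c\int_0^1\varphi_c(u)^2\,\mathrm du,\qquad
\varphi_c(u):=\min\left\{1,\ \frac{c\,(1-u)}{(1-c)\,u}\right\}.
\end{equation}
This form also shows the sharper bounds $c^2\leq\nu(c)\leq c$.

\subsection{Comparison with earlier arguments}\label{S:compare}

\citet{SKK} first prove a trivariate central limit theorem (their Lemma~3). They then expand a weighted sum of log-excesses with unbounded harmonic weights (Lemma~4), using the Potter-type inequality in Theorem~B.2.18 of \citet{dHF}, and quote the matching expansion of the Hill estimator. Covariances between different sample fractions (Lemma~5) and limit theorems for each of the two averages in \eqref{E:b} (Theorems~4 and~5) follow. We share with their proof the use of R\'enyi's representation and Lyapunov's theorem, but need none of these five statements.

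One could also start from one of the general results mentioned in the introduction, but the work then lies in the proof of that result. The process approach needs tightness or a strong approximation. The kernel approach multiplies the $j$-th log-spacing by $j$, which magnifies the remainders, and the kernel belonging to \eqref{E:b} is unbounded and depends on $n$. Neither difficulty arises if we expand the order statistics first and average afterwards. Unlike those approaches, ours depends essentially on $\rho<0$, which is an assumption of the theorem.

The ingredients have precedents. Lemma~\ref{L:U} is classical (cf.\ \citealp[Theorem~B.2.2]{dHF}) and is proved here for completeness. The use of the convergent series $\sum(E_l-1)/l$ in R\'enyi's representation appears in \citet{Hall}. Lemma~\ref{L:Hill} is a coarse version of the expansions of \citet{KR} and \citet{DHR}, the closest earlier results, and we claim no novelty for its statement. Its error is measured against the single number $A(n/k)$ instead of $A(n/i)$, which is all that the theorem requires and which makes the proof short. Passing from the Pareto model to $F$ by a Lipschitz bound is also the principle of \citet{BDV}. We apply it pathwise in the maximum norm, so that no Wasserstein spaces are needed.

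\appendix
\section{Auxiliary results and proof of Theorem \ref{T:main}}\label{S:proofs}

Let $E_1,E_2,\dots$ be independent standard exponential variables and put
\[
\bar E_i:=\frac1i\sum_{l=1}^iE_l,\qquad T_{j,n}:=\sum_{l=j}^n\frac{E_l}{l}.
\]
We use the following four textbook facts.
\begin{enumerate}
\item[(a)] \emph{Uniform convergence theorem} \citep[Theorem~1.5.2]{BGT}. Let $a$ be positive and measurable with $a(tx)/a(t)\to x^\alpha$ as $t\to\infty$ for all $x>0$. Then the convergence is uniform on compact subsets of $(0,\infty)$ and, if $\alpha<0$, on every half-line $[x_0,\infty)$ with $x_0>0$.
\item[(b)] \emph{R\'enyi's representation} \citep{Renyi}. The vector $(T_{1,n},\dots,T_{n,n})$ is distributed as a standard exponential sample of size $n$ in decreasing order.
\item[(c)] \emph{Kolmogorov's criterion.} A series of independent centred random variables with summable variances converges almost surely.
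\item[(d)] \emph{Lyapunov's theorem.} If a triangular array of real numbers satisfies $\sum_ja_{j,n}^2\to\sigma^2\in(0,\infty)$ and $\max_j|a_{j,n}|\to0$, so that $\sum_j|a_{j,n}|^3\to0$, then $\sum_ja_{j,n}(E_j-1)\Darrow\mathcal N(0,\sigma^2)$.
\end{enumerate}
The variable $U(e^{E_1})$ has distribution function $F$, and $U$ is non-decreasing. Since Theorem~\ref{T:main} concerns only distributions, (b) allows us to assume that
\begin{equation}\label{E:version}
X_{(n-j+1,n)}=U\big(e^{T_{j,n}}\big),\qquad 1\leq j\leq n.
\end{equation}
Almost sure statements refer to this version. We write $f(u):=u^{-\rho}/\rho$. As $\rho<0$, this function is uniformly continuous on every interval $[0,b]$.

\begin{lem}[Expansion of the quantile function]\label{L:U}
Under \eqref{E:SOC} there is a constant $C$ such that, for every $b>0$, as $t\to\infty$,
\[
\log U(t/u)=C+\gamma\log(t/u)+A(t)\big(f(u)+o(1)\big)
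\]
uniformly in $0<u\leq b$.
\end{lem}

\begin{proof}
For large $t$ let $L(t):=\log U(t)-\gamma\log t$. Since $A(t)\to0$, taking logarithms in \eqref{E:SOC} gives\footnote{Relation \eqref{E:L} forces the sign of $A$ to be eventually constant. It shows that $L(2tx)-L(tx)$ is asymptotic both to $A(tx)(2^\rho-1)/\rho$ and to $A(t)x^\rho(2^\rho-1)/\rho$, so $A(tx)/A(t)\to x^\rho>0$. Thus $2+\sign A(t)$, which eventually equals the measurable function $2+\sign(L(2t)-L(t))$, is slowly varying. By (a) it is constant on $[t,2t]$ for all large $t$.}
\begin{equation}\label{E:L}
\frac{L(tx)-L(t)}{A(t)}\longrightarrow\frac{x^\rho-1}{\rho},\qquad x>0.
\end{equation}
In particular $d(t):=L(t)-L(2t)\sim(1-2^\rho)A(t)/\rho$, and so $d(2t)/d(t)\to2^\rho$. Whenever $0<p<2^\rho<q<1$, we thus have $p^m\leq d(2^mt)/d(t)\leq q^m$ for all large $t$ and all $m\geq0$. Summing over $m$ yields
\[
g(t):=\sum_{m=0}^\infty d(2^mt)\sim\frac{d(t)}{1-2^\rho}\sim\frac{A(t)}\rho.
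\]
The series telescopes, so $L(t)-g(t)=\lim_{m\to\infty}L(2^mt)$. This limit is a constant $C$, because $L(2^ms)-L(2^mt)\to0$ by \eqref{E:L} with $x=s/t$. Hence $\log U(t)=C+\gamma\log t+g(t)$ for large $t$. Finally,
\[
\frac{g(t/u)}{A(t)}=\frac{g(t/u)}{A(t/u)}\cdot\frac{A(t/u)}{A(t)}.
\]
Uniformly in $0<u\leq b$, the first factor tends to $1/\rho$ since $t/u\geq t/b$, and the second tends to the bounded function $u^{-\rho}$ by (a).
\end{proof}

\begin{lem}[Expansion of the Hill plot]\label{L:Hill}
Assume \eqref{E:SOC} and \eqref{E:version}, and let $k\to\infty$, $k/n\to0$ and $K=O(k)$. Then almost surely
\[
\hat\gamma_i=\gamma\bar E_i+A(n/k)\left(\frac{(i/k)^{-\rho}}{1-\rho}+o(1)\right)
\]
uniformly in $1\leq i\leq K$.
\end{lem}

\begin{proof}
Since $0\leq\sum_{l=j}^n1/l-\log(n/j)\leq1/j$, we have for all $n\geq j$
\[
\big|T_{j,n}-\log(n/j)\big|\leq\eta_j:=\frac1j+\sup_{m\geq j}\bigg|\sum_{l=j}^m\frac{E_l-1}{l}\bigg|.
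\]
By (c), almost surely the $\eta_j$ are finite and tend to zero. Fix such an outcome and put $u_j:=(n/k)e^{-T_{j,n}}$. The sequence $j(e^{\eta_j}-1)$ is $o(j)$ and does not depend on $n$, so
\[
\max_{j\leq K+1}|u_j-j/k|\leq\frac1k\max_{j\leq K+1}j(e^{\eta_j}-1)\longrightarrow0.
\]
In particular, all these $u_j$ and $j/k$ stay in a fixed interval $(0,b]$. Lemma~\ref{L:U} with $t=n/k$ and $u=u_j$, together with the uniform continuity of $f$, gives
\begin{equation}\label{E:logX}
\log X_{(n-j+1,n)}=C+\gamma T_{j,n}+A(n/k)\big(f(j/k)+o(1)\big)
\end{equation}
uniformly in $1\leq j\leq K+1$.

Now insert \eqref{E:logX} into \eqref{E:Hill}. The constant cancels and the error bound at most doubles. The coefficient of $\gamma$ is
\[
\frac1i\sum_{j=1}^i(T_{j,n}-T_{i+1,n})=\frac1i\sum_{j=1}^i\sum_{l=j}^i\frac{E_l}l=\bar E_i.
\]
The oscillation of $f$ on subintervals of $[0,b]$ of length $1/k$ tends to zero uniformly. Hence, uniformly in $1\leq i\leq K$, the coefficient of $A(n/k)$ is
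\begin{align*}
\frac1i\sum_{j=1}^if\Big(\frac jk\Big)-f\Big(\frac{i+1}k\Big)
&=\frac ki\int_0^{i/k}f(u)\,\mathrm du-f\Big(\frac ik\Big)+o(1)\\
&=\frac{(i/k)^{-\rho}}{1-\rho}+o(1).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Write $\bup=\sum_{i=1}^Kw_i\hat\gamma_i$ with
\[
w_i:=\frac{\mathbf 1\{i\geq k\}}{K-k+1}-\frac1K.
\]
Then $\sum_iw_i=0$ and $\sum_i|w_i|\leq2$, and $c<1$ implies $\max_i|w_i|=O(1/K)$. By Lemma~\ref{L:Hill} and $\sqrt kA(n/k)\to\lambda$, almost surely
\begin{equation}\label{E:split}
\sqrt k\;\bup=\gamma S_n+\frac{\lambda}{1-\rho}\sum_{i=1}^Kw_i\Big(\frac ik\Big)^{-\rho}+o(1),
\end{equation}
where $S_n:=\sqrt k\sum_{i=1}^Kw_i(\bar E_i-1)$.

\emph{Mean.} Writing $(i/k)^{-\rho}=(k/K)^\rho(i/K)^{-\rho}$ and passing to the limit in the Riemann sums, we see that the sum in \eqref{E:split} tends to
\[
c^\rho\left(\frac1{1-c}\int_c^1u^{-\rho}\,\mathrm du-\int_0^1u^{-\rho}\,\mathrm du\right)
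=\frac{c\,(c^\rho-1)}{(1-\rho)(1-c)}=\frac{-\rho\,\delta_\rho(c)}{1-\rho}.
\]

\emph{Variance.} Put $c_n:=(k-1)/K$. The partial sum $W_l:=w_1+\dots+w_l$ equals $-l/K$ for $l<k$ and $-c_n(1-l/K)/(1-c_n)$ for $k\leq l\leq K$. With $\varphi$ as defined in \eqref{E:phi}, this reads $W_l=-(l/K)\,\varphi_{c_n}(l/K)$. Moreover,
\[
\Cov(\bar E_i,\bar E_j)=\frac1{\max(i,j)}=\sum_{l\geq\max(i,j)}\frac1{l(l+1)}.
\]
We multiply by $kw_iw_j$ and sum over $i$ and $j$ first. The terms with $l>K$ vanish because $W_K=0$, and $\varphi_{c_n}\to\varphi_c$ uniformly on $(0,1]$. Therefore
\[
\Var(S_n)=k\sum_{l=1}^K\frac{W_l^2}{l(l+1)}
=\frac kK\cdot\frac1K\sum_{l=1}^K\frac l{l+1}\,\varphi_{c_n}\Big(\frac lK\Big)^2
\longrightarrow c\int_0^1\varphi_c(u)^2\,\mathrm du.
\]
Since $0\leq\varphi_c\leq1$ and $\varphi_c=1$ on $(0,c]$, the limit lies in $[c^2,c]\subset(0,1)$. It equals
\[
c^2+\frac{c^3}{(1-c)^2}\int_c^1\Big(\frac1u-1\Big)^2\mathrm du
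=c^2+\frac{c^3}{(1-c)^2}\Big(\frac1c-c+2\log c\Big)=\nu(c).
\]

\emph{Normality.} We have $S_n=\sum_{j=1}^Ka_{j,n}(E_j-1)$ with $a_{j,n}:=\sqrt k\sum_{i=j}^Kw_i/i$. Here $\sum_ja_{j,n}^2=\Var(S_n)\to\nu(c)$ and $\max_j|a_{j,n}|=O(K^{-1/2}\log K)\to0$. Thus $S_n\Darrow\mathcal N(0,\nu(c))$ by (d). Applying Slutsky's lemma to \eqref{E:split} completes the proof.
\end{proof}

\end{document}
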